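# Location Privacy Without Dummies: Logarithmic Leakage in Crowds of Constant Density

Claude

*Autonomous unpublished manuscript*

## Abstract

A location-based service does not fail as long as each user reports a point within distance $r$ of their true location. The Ploda protocol makes such reports differentially private by anonymizing them and adding dummies. Without dummies there is no worst-case guarantee, and an attacker who knows everyone else's location seems able to find the victim by counting. This raises a question:

*How much privacy do bounded obfuscation and anonymization provide on their own?*

We determine the answer up to constant factors for one round of reports in a dense planar crowd. Suppose that users report uniformly within radius $r$, and that every square of side $r/4$ in the surrounding region holds at least $\mu$ other honest users. The number $\mu$ need only exceed an absolute constant, whatever the size of the map. Then two locations at distance $Dr$ are $(\epsilon,\delta)$-indistinguishable with
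$$\epsilon=O\big(\alpha+\sqrt{\alpha\log(1/\delta)}\big),\qquad \alpha=\log(2+D)/\mu,$$
for $e^{-c\mu}\le\delta\le1/4$. This holds even when the attacker knows all other true locations. For $D\ge4$ and $\delta\le c/\mu$, no independent, failure-free, single-message randomizers achieve a better order with $O(\mu)$ users per square. Consequently, in a large square of side $Lr$ inside such a crowd, an attacker who names a region of area $L^{2-C/\mu}r^2$ almost always misses a uniformly placed victim. In a sparser crowd whose discs still overlap, the same protocol reveals the victim to within $O(r)$.

**Keywords:** differential privacy, shuffle model, location data, perturbed lattices

## 1 Introduction

Two protections are common in location-based services (LBS). The device blurs its position by a bounded amount, and the infrastructure separates reports from identities. Both are cheap, and neither makes the service fail. Their combination has been regarded as a heuristic.

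**Existing works.** Wang et al. [1] show that local differential privacy (DP), geo-indistinguishability [2] and single-message shuffling [3] must sometimes produce reports far from the true location. Their Ploda framework avoids these failures by combining bounded obfuscation, dummies and anonymization. All of its cover comes from the dummies. Its analysis discards the real reports of other users, which are useless in the worst case [1, Proposition 5.2].

**The counting issue.** The worst case is an empty neighborhood, so one might hope that a populated one is safe. The usual amplification arguments [4, 5] do not show this. They need other users who can imitate the victim at both candidate locations. With bounded noise and distant candidates, no user can do so. Moreover, an attacker who knows the other users' locations knows how many reports each area should produce. The victim is a surplus of exactly one report, and the attacker can search for it.

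**The long-range dilemma.** A surplus at $x$ can be attributed to a victim at $x'$ only by reassigning reports along a chain of users from $x$ to $x'$. Each link has a statistical cost, so a fixed chain gives a loss linear in the distance. At constant density each link is also impossible with constant probability, so a long fixed chain almost surely breaks. We therefore ask:

*Can a constant number of neighbors, each moving a bounded distance, hide a user across an arbitrarily large map?*

We show that they can, with a loss logarithmic in the distance, once the density exceeds a constant. Table 1 places this result among existing guarantees.

**Table 1: Protection of two locations at distance $Dr$, with $\alpha=\log(2+D)/\mu$.**

| Method | Failures | Dummies per cell | Privacy loss | Crowd assumption |
|---|---|---|---|---|
| Planar Laplace of scale $r$ [2] | yes | 0 | $O(D)$ | none |
| Ploda [1] | no | $O(\log(1/\delta)/\epsilon^2)$ | $\epsilon$ | none on locations |
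| This paper, for $\delta\ge e^{-c\mu}$ | no | 0 | $O(\alpha+\sqrt{\alpha\log(1/\delta)})$ | $\mu\ge\mu_0$ users per cell |

The main contributions are:

- *A guarantee without dummies.* We prove the bound in Table 1 for all randomizers whose densities are within constant factors of uniform on the $r$-disc (Theorem 4.1). Neither $\mu_0$ nor the range of $\delta$ depends on the size of the map.
- *A matching lower bound.* For $D\ge4$ and $\delta\le c/\mu$, this order is optimal among independent, failure-free, single-message randomizers at comparable density (Theorem 3.3).
- *Two regimes for one protocol.* In a sparse lattice crowd, the victim can be located to within $O(r)$ (Proposition 3.4). In a dense crowd, the attacker's region of uncertainty grows almost as fast as the map (Corollary 4.4).
- *A proof method.* We turn indistinguishability of counts into error correction for random angles, and solve the latter at all length scales.

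**Roadmap.** Section 2 gives definitions. Section 3 formulates the problem and states the lower bounds. Section 4 states the privacy guarantees. Sections 5 to 7 cover related work, limitations and conclusions. The appendices contain the full proofs.

## 2 Preliminaries

Logarithms are natural. The letters $c,C$ denote positive constants that may change between occurrences. The open disc of radius $r$ about $x$ is $\mathbb B_r(x)$.

### 2.1 Privacy Definitions

**Definition 2.1 (Indistinguishability [6]).** *Laws $P,Q$ are $(\epsilon,\delta)$-indistinguishable if $P(\mathcal A)\le e^\epsilon Q(\mathcal A)+\delta$ and $Q(\mathcal A)\le e^\epsilon P(\mathcal A)+\delta$ for every event $\mathcal A$.*

This relation is preserved by common randomized post-processing and by mixtures. For independent components, the parameters add [6].

### 2.2 The Shuffle Model

Each of finitely many users independently draws one report. A trusted shuffler gives the server the multiset of reports. We fix a *victim* and call the other honest users the *crowd*. The crowd's true locations are fixed. We write $\mathcal V_x$ for the law of the multiset of honest reports when the victim is at $x$.

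## 3 Problem Formulation

### 3.1 Failure-free Reports in a Crowd

Following [1], a report fails if it is at distance at least $r$ from the true location.

**Definition 3.1 (Regular Randomizer).** *A randomizer is* failure-free *if its report on input $x$ always lies in $\mathbb B_r(x)$. It is* $\beta$-regular *if, in addition, the report has a density between $1/(\beta r^2)$ and $\beta/r^2$ on that disc.*

The uniform randomizer is $\pi$-regular. Laplace and Gaussian noise of scale $\Theta(r)$, conditioned on the disc, are $O(1)$-regular. We tile the plane by squares of side $r/4$, called *cells*.

**Definition 3.2 (Dense Crowd).** *The crowd is* $\mu$-dense *on a region if every cell meeting the region contains the true locations of at least $\mu$ crowd members.*

### 3.2 Lower Bounds

A weighted count of the reports leaks a logarithmic amount at every density. Both results below are proved in Appendix A.

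**Theorem 3.3 (Privacy Lower Bound).** *There is an absolute constant $c>0$ with the following property. Suppose every cell contains at most $\mu$ crowd members, where $\mu\ge1$, and all honest users apply independent failure-free randomizers. Let $\|x-x'\|_2=Dr$ with $D\ge4$, and put $\alpha=\log(2+D)/\mu$. If $\mathcal V_x$ and $\mathcal V_{x'}$ are $(\epsilon,\delta)$-indistinguishable with $0<\delta\le c/\mu$, then*
$$\epsilon\ge c\big(\alpha+\sqrt{\alpha\log(1/\delta)}\big).$$

Much stronger attacks can exist. In the next example, an interior user of a full lattice shares more than half of their disc with neighbors.

**Proposition 3.4 (Localization in a Sparse Crowd).** *Let the crowd occupy a finite subset of $(3r/2)\mathbb Z^2$, with one user per point, and let everyone use the uniform randomizer. There is an attack that, for every victim location and every integer $k\ge1$, outputs a point within $2kr$ of the victim with probability at least $1-3(0.87)^k$.*

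## 4 Protocol and Analysis

### 4.1 The Protocol

The protocol is Ploda with the dummies removed.

**Step (i): Obfuscation.** Each user draws one report from a $\beta$-regular randomizer. Different users may use different randomizers.

**Step (ii): Anonymization.** The shuffler permutes the reports.

**Step (iii): Service.** The server answers each report, and the shuffler routes the answers back.

The failure probability is zero by construction.

### 4.2 Threat Model

The attacker is computationally unbounded. It sees all shuffled reports, and it knows every randomizer and the exact location of every crowd member. Server responses and messages from corrupted users are post-processing of the honest reports, so it suffices to study $\mathcal V_x$. Corrupted users do not count towards the density.

### 4.3 Privacy Analyses

**Theorem 4.1 (Privacy at Constant Density).** *For every $\beta$ there are $\mu_0,c,C>0$ with the following property. Let all honest users apply $\beta$-regular randomizers, and let $\|x-x'\|_2=Dr$. Suppose the crowd is $\mu$-dense on $\mathbb B_{100(D+1)r}(x)$, where $\mu\ge\mu_0$. Then, for $e^{-c\mu}\le\delta\le1/4$, the laws $\mathcal V_x$ and $\mathcal V_{x'}$ are $(\epsilon,\delta)$-indistinguishable with*
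$$\epsilon=C\big(\alpha+\sqrt{\alpha\log(1/\delta)}\big),\qquad\alpha=\frac{\log(2+D)}{\mu}.$$

Appendix B reduces this theorem to the following *coin model*. Cells become vertices of $\mathbb Z^2$, with edges oriented east and north. On a working edge, $m$ users each choose an endpoint by a fair coin, where $m$ is even. Formally, the edges carry independent pairs $(\xi_e,X_e)\in\{0,1\}\times\mathbb Z$ with law
$$P(0,0)=e^{-m},\qquad P(1,k)=(1-e^{-m})f(k),\qquad f(k)=2^{-m}\binom m{m/2+k}.\tag{1}$$
We also write $P$ for products of this law. The attacker sees the flags $\xi$ and the vertex counts. Equivalently, it sees $\xi$ and $\operatorname{div}X+\mathbf 1_a$, where $\operatorname{div}$ is inflow minus outflow and $a$ is the victim's vertex.

**Theorem 4.2 (Privacy in the Coin Model).** *There are absolute constants $m_0,c,C>0$ with the following property. Let $m\ge m_0$ be even, let $L=\|a-a'\|_\infty\ge1$, and place the model (1) on the edges within sup-distance $10L$ of $a$. For $e^{-cm}\le\delta\le1/4$, the laws of $(\xi,\operatorname{div}X+\mathbf 1_a)$ and $(\xi,\operatorname{div}X+\mathbf 1_{a'})$ are $(\epsilon,\delta)$-indistinguishable with*
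$$\epsilon=C\big(\alpha+\sqrt{\alpha\log(1/\delta)}\big),\qquad \alpha=\log(2+L)/m.$$

Moving the victim amounts to adding a unit flow from $a$ to $a'$ to $X$. An integer unit flow has squared norm at least $L$. A fractional one can have squared norm $O(\log L)$, but reports are indivisible. The proof realizes the fractional cost in four steps:

1. A Fourier transform replaces each count $X_e$ by a small random angle. Adding an integer flow becomes multiplication by a phase (Appendix C).
2. A fractional flow requires a consistent choice of real representatives for the angles. The obvious choice is inconsistent at a positive fraction of places. We correct these errors scale by scale (Appendix D).
3. The corrected phase is close to a product over small blocks, which yields an explicit law on integer configurations (Appendices E.1 to E.3).
4. That law occasionally asks an edge for more users than it has. We repair these violations locally without changing any vertex count (Appendices E.4 and E.5).

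### 4.4 Consequences

In both corollaries, $\mathbb X$ is a square of side $Lr$ with $L\ge2$, the randomizers are $\beta$-regular, and the crowd is $\mu$-dense within distance $200Lr$ of $\mathbb X$. Constants depend only on $\beta$. The first corollary follows by substitution.

**Corollary 4.3 (Small Privacy Budgets).** *Let $0<\epsilon\le1$ and $0<\delta\le1/4$. If $\mu\ge C\log L\cdot\log(1/\delta)/\epsilon^2$, then $\mathcal V_x$ and $\mathcal V_{x'}$ are $(\epsilon,\delta)$-indistinguishable for all $x,x'\in\mathbb X$.*

The second keeps the density fixed while the map grows.

**Corollary 4.4 (Region of Uncertainty).** *Let $\mu\ge\mu_0$, and let the victim be uniform in $\mathbb X$. If an attack outputs a region $S$ of area at most $\theta(Lr)^2$, then*
$$\mathbb P[\text{the victim lies in }S]\le\theta\,L^{C/\mu}e^{C\sqrt{\log L}}+e^{-c\mu}.$$
*In particular, for fixed $\mu$ and $L\to\infty$, regions of area $L^{2-2C/\mu}r^2$ succeed with probability at most $e^{-c\mu}+o(1)$.*

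*Proof.* Fix $x_0\in\mathbb X$ and take $\delta=e^{-c\mu}$. Theorem 4.1 gives $\mathcal V_x[x\in S]\le e^\epsilon\mathcal V_{x_0}[x\in S]+\delta$ with $\epsilon=C\log L/\mu+C\sqrt{\log L}$. Average over $x$ and apply Fubini's theorem. ∎

## 5 Related Work

### 5.1 Anonymity and Shuffling

Spatial cloaking [7] hides a user among nearby users. Corollary 4.4 shows that anonymized noisy reports provide cover at far greater distances. Our guarantee fixes the rest of the dataset, as in per-instance DP [8].

The blanket and clone methods [4, 5], including their extension beyond pure local DP [9], rely on components shared by the report distributions. Han and Niles-Weed [10, Theorem 1.6] compare shuffled heterogeneous samples. Their bound needs finite pairwise $\chi^2$ divergences and is exponential in a channel capacity. Shvets [11] obtains sharp asymptotics for binary inputs and a fixed output alphabet with full support. These hypotheses fail for bounded noise on a growing map.

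### 5.2 Perturbed Lattices and Phase Transitions

The closest mathematical work concerns randomly perturbed lattices. Holroyd and Soo [12] show that in the plane, a deleted point can be detected by weighted counts when the noise has finite variance. Theorem 3.3 is a quantitative use of their idea. Peres and Sly [13] show that in dimension at least three, large Gaussian noise hides a deletion. They average over random chains with exponential intersection tails, which are unavailable in the plane [14]. Our result shows that in the plane a surplus point, although detectable, cannot be located. To our knowledge, no logarithmic upper bound was known at constant density.

The contrast between Proposition 3.4 and Theorem 4.1 resembles the Kosterlitz–Thouless transition, proved for spin systems by Fröhlich and Spencer [15]. Garban and Sepúlveda [16] prove such a transition for reconstructing a Gaussian free field from its fractional parts. One is also predicted in the physics literature for decoding integer flows from their charges [17].

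We use none of these theorems, but we borrow three ideas. Deriving secrecy from error correction in a conjugate basis comes from quantum key distribution [18]. The angle problem that arises is a form of group synchronization on a grid [19]. Correcting isolated clusters of errors scale by scale follows Gács [20] and Bravyi and Haah [21].

## 6 Discussions

### 6.1 Scope of the Guarantee

Theorem 4.1 is conditional on the density of honest users. Some condition is unavoidable, because failure-free single-message protocols cannot be differentially private on all datasets [1, Theorem 3.5]. Dummies remain useful where density cannot be ensured. The result concerns one round and assumes a trusted shuffler. Our constants are very large, so the theorem identifies the correct scaling but does not supply deployment parameters.

### 6.2 Open Questions

We exhibit a localized regime and a delocalized regime, but do not prove that a single critical density separates them. The sharp constant in Theorem 4.1 is also open.

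## 7 Conclusion

In a planar crowd above a constant density, one round of bounded obfuscation and anonymization gives a formal privacy guarantee with no dummies and no failures. The loss grows logarithmically with distance, and this order is optimal for failure-free single-message reporting.

## A Proofs of the Lower Bounds

### A.1 Proof of Theorem 3.3

Let $w(y)$ equal $1$ within distance $r$ of $x$ and $0$ beyond distance $(D-1)r$. In between, let it be linear in $\log\|y-x\|_2$. Let $T$ be the sum of $w$ over the crowd's reports. The sum over all honest reports is $T+1$ under $\mathcal V_x$ and $T$ under $\mathcal V_{x'}$.

On the disc of a user at distance $tr$ from $x$, the function $w$ varies by at most $C/((1+t)\log D)$. It does not vary if $t>D$. The squares of these ranges therefore sum to at most $v:=C/\alpha$. By Hoeffding's inequality, each tail of $T-\mathbb ET$ beyond $t$ has probability at most $e^{-2t^2/v}$. Put $\Lambda=\log(1/\delta)$. Taking $c$ small makes $\Lambda$ large and $v\le1/\delta$.

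Suppose $v\Lambda<1$. Testing at the threshold $\mathbb ET+1/2$ gives
$$1-e^{-1/(2v)}\le e^{\epsilon-1/(2v)}+\delta.$$
Hence $\epsilon\ge1/(4v)\ge\sqrt{\Lambda/v}/4$.

Suppose $v\Lambda\ge1$. Indistinguishability gives $\mathbb P[T\ge t+1]\ge e^{-\epsilon}\mathbb P[T\ge t]-\delta$. Iterate this $h=\lceil2\sqrt{v\Lambda}\rceil$ times, starting from $t=\mathbb ET-\sqrt v$. We obtain $\delta\ge e^{-\epsilon h}/2-h\delta$, so
$$\epsilon h\ge\Lambda-\log(2h+2)\ge\Lambda/4.$$
Hence $\epsilon\ge\sqrt{\Lambda/v}/12\ge1/(12v)$. In both cases the claim follows. ∎

### A.2 Proof of Proposition 3.4

Only lattice neighbors have overlapping discs. Each overlap is a lens covering a fraction $(2\arccos(3/4)-3\sqrt7/8)/\pi<0.145$ of a disc, and distinct lenses are disjoint.

If some report lies outside all crowd discs, it is the victim's, and the attack outputs it. Otherwise, join two users whenever their lens contains a report. Each report then belongs to one component. Exactly one component has more reports than users, and the attack outputs the location of any user in it.

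The crowd's reports occupy $k$ specified lenses with probability at most $(0.29)^k$, because each lens needs a different user and has two candidates. At most $4\cdot3^{k-1}$ self-avoiding paths of length $k$ start at a given user. The victim's report lies in at most two discs. Thus, except with probability $3(0.87)^k$, the output is fewer than $k$ lattice steps from the center of such a disc. It is then within $2r+1.5(k-1)r\le2kr$ of the victim. ∎

## B Reduction of Theorem 4.1 to Theorem 4.2

In this appendix, constants depend on $\beta$. Partition a disc of radius $r$ into pieces of diameter at most $r/4$ and area at least $cr^2$. The victim's report is a mixture of its conditional laws on these pieces, each of density at most $C/r^2$. It suffices to compare one such law $\pi$ for $x$ with one such law $\pi'$ for $x'$.

Choose cells $a,a'$ meeting the two pieces. Their lattice distance $L$ is at most $9(D+1)$, so all cells used by Theorem 4.2 are in the dense region. Associate with each cell its uniform law. Add two vertices, associated with $\pi$ and $\pi'$, and two edges $\pi\to a$ and $a'\to\pi'$.

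Each cell assigns $\lfloor\mu/4\rfloor$ distinct users to its east edge, its north edge, and each extra edge at that cell. The two endpoint laws of an edge are supported in the disc of every assigned user. That user's law therefore dominates $c$ times their average. So with probability $c$ the user is *active*, meaning that they choose an endpoint by a fair coin and sample its law.

Let $m$ be the largest even integer below $c'\mu$, with $c'$ small. By a Chernoff bound, an edge has fewer than $m$ active users with probability at most $e^{-m}$. Using auxiliary randomness, define independent flags with $\mathbb P[\xi_e=0]=e^{-m}$, such that $\xi_e=1$ implies at least $m$ active users. When $\xi_e=1$, let $m/2+X_e$ count how many of the first $m$ active users choose the head of $e$. Otherwise put $X_e=0$. This is the law (1).

Given $\xi$, all remaining crowd reports are independent of $X$. The two views are thus the same randomized function of $(\xi,\operatorname{div}X+\mathbf 1_\pi)$ and $(\xi,\operatorname{div}X+\mathbf 1_{\pi'})$. Now
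$$\mathbf 1_{\pi'}-\mathbf 1_\pi=(\mathbf 1_a-\mathbf 1_\pi)+(\mathbf 1_{a'}-\mathbf 1_a)+(\mathbf 1_{\pi'}-\mathbf 1_{a'}).$$
The three terms shift three independent components. The middle one is zero or is covered by Theorem 4.2. Each outer one adds $1$ to a single $X_e$. By Lemma C.2(b) with $s=\pm1$ and Lemma C.3, it costs $\epsilon=C\sqrt{\log(1/\delta)/m}$ for $\delta\ge e^{-cm}$. Compose the three bounds with $\delta/3$ each. ∎

## C From Counts to Angles

From here on, constants are absolute and $m$ is sufficiently large. Distances between vertices, edges and faces are sup-distances between their centers.

For a vertex function $\theta$, let $(\nabla\theta)_e$ be its value at the head minus its value at the tail. The adjoint of $\nabla$ is $\operatorname{div}$. For an edge function $A$, let $(dA)_p$ be its signed sum around the face $p$. The adjoint $d^*$ takes the difference of a face function across each edge. We have $d\nabla=0$ and $\operatorname{div}d^*=0$.

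Put $\mathbb T=\mathbb R/\mathbb Z$ and $\omega(t)=\exp(2\pi it)$. When an angle is used as a real number, we take its representative in $(-1/2,1/2]$. A function of an angle field $A$ is *invariant* if it is unchanged by $A\mapsto A+\nabla\theta$ for every $\theta$.

Let $\mathcal E$ be a finite set of edges. A unit vector $\Psi\in L^2(\{0,1\}^{\mathcal E}\times\mathbb T^{\mathcal E})$ has an expansion
$$\Psi(\xi,A)=\sum_{X\in\mathbb Z^{\mathcal E}}\widehat\Psi(\xi,X)\,\omega(\langle X,A\rangle).$$
Its *spectrum* is the probability law $|\widehat\Psi|^2$ on pairs $(\xi,X)$. We use two elementary facts about unit vectors.

- **(F1)** The spectra of $\Psi,\Psi'$ are within $\|\Psi-\Psi'\|$ in total variation. This follows from Parseval and Cauchy–Schwarz.
- **(F2)** After multiplying one of them by a constant phase, $\|\bigotimes u_B-\bigotimes u'_B\|^2\le2\sum\|u_B-u'_B\|^2$. This follows from $1-|\langle u_B,u_B'\rangle|^2\le\|u_B-u'_B\|^2$.

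Define $\Psi_0$ by $\widehat\Psi_0=\sqrt P$. It is a product of identical one-edge vectors $\psi$. The density $|\Psi_0|^2$ makes the angles $A_e$ independent and identically distributed. All probabilities involving $A$ refer to this law.

**Lemma C.1 (Exact Shift).** *Let $\gamma$ be an integer flow on $\mathcal E$ with divergence $v$, and let $W(A)$ be real, measurable and invariant. Put $U(A)=\omega(\langle\gamma,A\rangle+W(A))$. The law of $(\xi,\operatorname{div}X)$ under the spectrum of $U\Psi_0$ equals the law of $(\xi,\operatorname{div}X+v)$ under $P$.*

*Proof.* Let $\mathcal H_h$ be the closed span of the characters $\omega(\langle X,A\rangle)$ with $\operatorname{div}X=h$. It consists exactly of the functions that are multiplied by $\omega(\langle h,\theta\rangle)$ under each translation $A\mapsto A+\nabla\theta$. The function $U$ has modulus one and is multiplied by $\omega(\langle v,\theta\rangle)$. So multiplication by $U$ maps $\mathcal H_h$ isometrically onto $\mathcal H_{h+v}$. Apply this for each fixed $\xi$. ∎

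**Lemma C.2 (One Edge).**

*(a) We have $\mathbb EA_e^2\le1/m$ and $\mathbb P[|A_e|\ge1/8]\le e^{-cm}$.*

*(b) For real $|s|\le2$, there is a unit vector $u_s$ with $\|\omega(sA)\psi-u_s\|\le|s|e^{-cm}$. Its spectrum is $Z_sP$, where*
$$\mathbb E_PZ_s^{1+\lambda}\le\exp\big(C\lambda(1+\lambda)s^2/m\big)\qquad\text{for all }\lambda>0.$$

*Proof.* The component $\xi=0$ has mass $e^{-m}$ and a uniform angle. For the other component, use $16A^2\le|1-\omega(A)|^2$, Parseval, and
$$\sum_k\big(\sqrt{f(k)}-\sqrt{f(k+1)}\big)^2\le\sum_k\frac{(f(k)-f(k+1))^2}{f(k)+f(k+1)}=\frac2{m+1}.$$
This proves the second-moment bound.

Extend $\sqrt f$ to $|z|\le m/3$ by the even analytic function
$$g(z)=\left(\frac{2^{-m}\,m!}{\Gamma(m/2+1+z)\,\Gamma(m/2+1-z)}\right)^{1/2}.$$
The series $(\log\Gamma)''(w)=\sum_{n\ge0}(w+n)^{-2}$ shows that $|(\log g)''|\le C/m$, and that $(\log g)''\le-1/m$ on the real axis. Hence
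$$|g(x+iy)|\le e^{-x^2/(2m)+Cy^2/m},\qquad|(\log g)'(x)|\le C|x|/m.\tag{2}$$

Let $N=\lfloor m/8\rfloor+1/2$. Let $\Gamma_\pm$ run from $-N$ to $N$ along three sides of a rectangle of height $\pm c_0m$, with $c_0$ small. For $|A|\le1/2$ and complex $|s|\le3$, put $F(z)=g(z-s)\,\omega((z-s)A)$. The residue theorem gives
$$\sum_{|k|<N}F(k)-\int_{-N}^NF(x)\,dx=\int_{\Gamma_+}\frac{F(z)\,dz}{\omega(-z)-1}+\int_{\Gamma_-}\frac{F(z)\,dz}{\omega(z)-1}.$$
On these contours the kernels are $O(e^{-2\pi|y|})$, while $|\omega(zA)|\le e^{\pi|y|}$. By (2), the right side is $O(e^{-cm})$. Cauchy's theorem and (2) also show that $\int_{-N}^NF$ is within $O(e^{-cm})$ of $I(A)=\int_{-N}^Ng(x)\omega(xA)\,dx$. Therefore
$$\sum_{|k|<N}g(k-s)\,\omega(kA)=\omega(sA)I(A)+O(e^{-cm}).\tag{3}$$
For $|A|\ge1/8$, move the integral $I(A)$ to the contour on which $\omega(zA)$ decays. This gives $|I(A)|\le e^{-cm}$. Since $\sum_{|k|>N}\sqrt{f(k)}\le e^{-cm}$, equation (3) at $s=0$ completes (a).

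For (b), form $\tilde u_s$ from $\psi$ by multiplying the coefficient at $(1,k)$ by $g(k-s)/g(k)$ whenever $|k|<N$. By (3), $\|\omega(sA)\psi-\tilde u_s\|\le e^{-cm}$ for $|s|\le3$. The difference is analytic in $s$ and vanishes at $0$, so the Schwarz lemma improves the bound to $|s|e^{-cm}$. Normalize $\tilde u_s$ to obtain $u_s$.

By (2), $|\log Z_s|\le tY$, where $t=C|s|/\sqrt m\le1$ and $Y=(|X_e|+1)/\sqrt m$. The variable $Y$ is sub-Gaussian with an absolute constant. For real $y$,
$$e^{(1+\lambda)y}\le1+(1+\lambda)(e^y-1)+\lambda(1+\lambda)y^2e^{(1+\lambda)|y|}.\tag{4}$$
Since $\mathbb E_PZ_s=1$, we get
$$\mathbb E_PZ_s^{1+\lambda}\le1+C\lambda(1+\lambda)t^2e^{C(1+\lambda)^2t^2}\le e^{C'\lambda(1+\lambda)t^2}.\qquad∎$$

**Lemma C.3 (Moments to Privacy).** *Let $Z\ge0$ and $\alpha\ge1/m$. Suppose $\mathbb E_PZ^{1+\lambda}\le e^{C\lambda(1+\lambda)\alpha}$ for $0<\lambda\le m$. For $e^{-m}\le\delta<1$ and every event $\mathcal A$,*
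$$\mathbb E_P[Z\mathbf 1_{\mathcal A}]\le e^\epsilon P(\mathcal A)+\delta,\qquad\epsilon=C'\big(\alpha+\sqrt{\alpha\log(1/\delta)}\big).$$

*Proof.* We have $\mathbb E_P[Z\mathbf 1_{Z>e^\epsilon}]\le e^{-\lambda\epsilon}\mathbb E_PZ^{1+\lambda}$. Take $\lambda=\sqrt{\log(1/\delta)/\alpha}\le m$. ∎

## D Correcting the Angles at All Scales

We construct real representatives $\zeta$ of the angles for which $d\zeta$ agrees, with very high probability, with an invariant field.

**Lemma D.1 (Multiscale Correction).** *There are $\sigma_0,\rho_*>0$ with the following property. Let $\sigma\le\sigma_0$ and $\rho_0\ge\max(\rho_*,1/\sigma)$. Let the angles on the edges of $\mathbb Z^2$ be independent and identically distributed, with*
$$\mathbb EA_e^2\le\sigma^2,\qquad\mathbb P[|A_e|\ge1/8]\le\rho_0^{-3000}/4.$$
*Put $\rho_{i+1}=\rho_i^{100}$. For each $i\ge0$ there are real fields $\zeta^i$ on edges and $G^i$ on faces, measurable in $A$ and commuting with lattice translations, such that:*

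*(a) $\zeta^i\equiv A$ and $G^i\equiv dA$ modulo $1$, and $G^i$ is invariant.*

*(b) Each coordinate has absolute value at most $\rho_i$ and depends only on angles within distance $\rho_i$.*

*(c) $\mathbb P[(d\zeta^i)_p\ne G^i_p]\le\rho_i^{-3000}$ for every face $p$.*

*(d) For every finitely supported real edge function $s$,*
$$\operatorname{sd}\langle s,\zeta^{i+1}-\zeta^i\rangle\le\rho_{i+1}^{-10}\|s\|_2,\qquad\operatorname{sd}\langle s,\zeta^i\rangle\le2\sigma\|s\|_2,$$
*where $\operatorname{sd}$ is the standard deviation.*

*The fields $\zeta^0,G^0$ are the representatives of $A,dA$ in $(-1/2,1/2]$.*

*Proof.* At level $0$, we have $d\zeta^0=G^0$ on any face whose four angles are below $1/8$ in absolute value. This gives (c). At each level, the second bound in (d) follows by summing the first over earlier levels.

Suppose level $i$ is constructed, and drop its index. The *error* $n=d\zeta-G$ is an integer field with $|n_p|\le5\rho$. Its values at faces with mutual distances above $3\rho$ are independent. We call $n_p$ the *charge* at $p$.

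**Step (i): Tests and groups.** A *ladder* with base $t_0$ is the sequence $t_u=t_0\rho^{u/401}$, for $0\le u\le401$. We use a *lower* ladder with base $\rho^{10}$ and an *upper* ladder with base $\rho^{30}$. We take $\rho_*$ large enough that consecutive ratios are at least $8$.

For either ladder and $u\le400$, the *test* $\chi_{p,u}$ is the face function equal to $1$ within distance $t_u$ of $p$ and $0$ from distance $t_{u+1}$ onwards. In between, it is linear in the logarithm of the distance. Then
$$\|d^*\chi_{p,u}\|_\infty\le C/t_0,\qquad\|d^*\chi_{p,u}\|_2^2\le C/\log\rho.\tag{5}$$

A *group* of a set $F$ of faces is a nonempty $K\subseteq F$ such that, for some $u\le400$,
$$\operatorname{diam}K\le t_u,\qquad\operatorname{dist}(K,F\setminus K)>t_{u+1}.$$
Let $u_K$ be the least such index, and let $p_K$ be the lexicographically first face of $K$. Intersecting groups are nested, so maximal groups are disjoint. The maximal group containing a face, if any, is determined by $F$ within distance $2\rho t_0$ of that face. We also have the following fact.

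(∗) *If $p\in F$, and the part of $F$ within $2\rho t_0$ of $p$ is covered by $200$ sets of diameter at most $t_0$, then $p$ lies in a group.*

Indeed, consider the $401$ annuli $t_u/2<\operatorname{dist}(\cdot,p)\le t_u/2+t_{u+1}$. Each covering set meets at most two of them. Some annulus thus misses $F$, and the part of $F$ that it surrounds is a group.

**Step (ii): The new fields.** Let $F$ be the set of faces $p$ with $|\langle\chi_{p,u},G\rangle|\ge1/2$ for some lower test. From now on, $K$ denotes a maximal group of $F$ for the upper ladder. Likewise, $J$ denotes a maximal group of $\operatorname{supp}n$ for the lower ladder, and $n(J)$ is its total charge.

Let $\hat n$ vanish except at the faces $p_K$. There it is the integer nearest to $-\langle\chi_{p_K,u_K},G\rangle$, using the upper test and a fixed rule for ties. Put $G^{i+1}=G+\hat n$. This field is a function of $G$, so it is invariant.

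Next we move the true charges. First move all charges of each $J$ to $p_J$. Then, if $p_J$ belongs to some $K$, move the charge $n(J)$ on to $p_K$. Use shortest dual paths, going horizontally first. These moves define an integer edge field $k$ such that $n-dk$ is the resulting charge field. Put $\zeta^{i+1}=\zeta-k$. Then
$$d\zeta^{i+1}-G^{i+1}=n-dk-\hat n.\tag{6}$$

All these rules have range $O(\rho^{31})$, and $|k_e|,|\hat n_p|\le\rho^{64}$. This proves (a) and (b). Moreover, $k_e\ne0$ requires an error within distance $O(\rho^{31})$, so $\mathbb Ek_e^2\le\rho^{128}\rho^{64-3000}$. Each $k_e$ is independent of all but at most $\rho^{64}$ others. Thus
$$\operatorname{Var}\langle s,k\rangle\le\rho^{256-3000}\|s\|_2^2\le\rho_{i+1}^{-20}\|s\|_2^2,$$
which proves (d).

**Step (iii): A likely event.** Fix a face $p$, and consider two conditions.

- **(G1)** The errors within $2\rho^{32}$ of $p$ are covered by $200$ balls of radius $3\rho$.
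- **(G2)** Every test $\chi$ centered within $\rho^{32}$ of $p$ satisfies $|\langle\chi,d\zeta\rangle|<1/4$.

If (G1) fails, there are $201$ errors at mutual distances above $3\rho$. This has probability at most $(C\rho^{64-3000})^{201}\le\rho_{i+1}^{-3000}/2$.

For (G2), translation covariance gives $\mathbb E\,d\zeta=0$. Split $\langle\chi,d\zeta\rangle=\langle d^*\chi,\zeta\rangle$ over squares of side $\lceil3\rho\rceil$, colored periodically with four colors. Sums over squares of one color are independent. By (5), each is at most $\rho^{-6}$ in absolute value. By (5) and (d) at level $i$, each color has total variance at most $C\sigma^2/\log\rho$. Bernstein's inequality gives
$$\mathbb P\big[|\langle\chi,d\zeta\rangle|\ge1/4\big]\le8\exp\left(-\frac{c}{\sigma^2/\log\rho+\rho^{-6}}\right).$$
There are $O(\rho^{64})$ tests. For small $\sigma_0$ and large $\rho_*$, condition (G2) therefore fails with probability at most $\rho_{i+1}^{-3000}/2$.

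**Step (iv): Correctness.** Assume (G1) and (G2). Only faces within $O(\rho^{31})$ of $p$ affect (6) at $p$, and the following statements concern that neighborhood.

By (∗), every error belongs to some $J$. If $n(J)\ne0$, then for each $q\in J$ the lower test gives
$$|\langle\chi_{q,u_J},G\rangle|=|\langle\chi_{q,u_J},d\zeta\rangle-n(J)|>3/4.$$
So $J\subseteq F$. Conversely, (G2) implies that each face of $F$ is within $\rho^{11}$ of an error. By (G1) and (∗), each face of $F$ then belongs to some $K$. Since $\operatorname{diam}J\le\rho^{11}$, every $J$ with nonzero charge lies inside a single $K$.

After the moves, charge therefore remains only at the faces $p_K$, where it equals $\sum_{J\subseteq K}n(J)$. The upper test $\chi=\chi_{p_K,u_K}$ equals $1$ on $K$ and $0$ on $F\setminus K$. So the groups with nonzero charge contribute exactly this sum to $\langle\chi,n\rangle$.

The groups with zero charge contribute at most $C\rho^3\cdot\rho^{11}/\rho^{30}<1/4$. Here we use (5) and the fact that the total absolute charge is $O(\rho^3)$ by (G1). Together with (G2), this shows that rounding $-\langle\chi,G\rangle$ gives exactly $\sum_{J\subseteq K}n(J)$. Hence (6) vanishes at $p$, proving (c). ∎

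## E Proof of Theorem 4.2

Put $v=\mathbf 1_{a'}-\mathbf 1_a$, and let $\mathcal E$ be the edge set in the theorem. We prove that, for every event $\mathcal A$,
$$P[(\xi,\operatorname{div}X+v)\in\mathcal A]\le e^\epsilon P[(\xi,\operatorname{div}X)\in\mathcal A]+\delta.\tag{7}$$
Negating the flows below proves the same for $-v$. The two inequalities give the theorem.

Apply Lemma D.1 with $\sigma=m^{-1/2}$ and $\rho_0=e^{c_1m}$. Here $c_1$ is small compared with the constants in Lemma C.2, which then supplies the hypotheses.

### E.1 A Fractional Flow Gives an Exact Shift

Choose a vertex $z$ uniformly within distance $2L$ of $a$. Follow shortest lattice paths from $a$ to $z$ and from $z$ to $a'$, staying within constant distance of the straight segments. Let $\phi$ be the expected flow. Then $\operatorname{div}\phi=v$ and $|\phi_e|\le2$.

An edge at distance $t$ from an endpoint is used by the corresponding path only if $z$ lies in a cone of angle $O(1/t)$. Define the *shell* of an edge by
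$$j(e)=\lfloor\log_2(2+\operatorname{dist}(e,\{a,a'\}))\rfloor.$$
It follows that
$$|\phi_e|\le C2^{-j(e)},\qquad\sum_{j(e)=j}\phi_e^2\le C,\qquad\|\phi\|_2^2\le C\log(2+L).\tag{8}$$

Let $\gamma$ be the flow along a shortest path from $a$ to $a'$. Since $\phi-\gamma$ has zero divergence, it equals $d^*\vartheta$ for a real face function $\vartheta$ supported within $2L$ of $a$. Let $I$ be the largest level with $\rho_I\le L$, or $0$ if there is none. Define
$$U=\omega\big(\langle\gamma,A\rangle+\langle\vartheta,G^I\rangle\big).$$
This function depends only on angles in $\mathcal E$, and Lemma C.1 applies to it.

Except with probability $CL^2\rho_I^{-3000}\le e^{-cm}$, we have $G^I=d\zeta^I$ on the support of $\vartheta$. On that event $U=\omega(\langle\phi,\zeta^I\rangle)$, because $\gamma$ is an integer flow. Thus
$$\|U\Psi_0-\omega(\langle\phi,\zeta^I\rangle)\Psi_0\|\le e^{-cm}.\tag{9}$$

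### E.2 Approximation by a Product

Call an edge *near* if $j(e)<\rho_0^6$, and *far* otherwise. For near edges put $i(e)=0$. In a far shell $j$, put $R=j^{1/6}$, and let $i(e)$ be the largest level with $\rho_{i(e)}\le R$. Then $i(e)\le I$. In far shells $R\ge e^{c_1m}$, so $R$ dominates every fixed power of $m$.

The edges with $i(e)\le t$ lie in shells $j<\rho_{t+1}^6$. By (8) and Lemma D.1(d),
$$\operatorname{sd}\sum_e\phi_e\big(\zeta_e^I-\zeta_e^{i(e)}\big)\le\sum_{t\ge0}C\rho_{t+1}^3\rho_{t+1}^{-10}\le e^{-cm}.\tag{10}$$

Partition $\mathcal E$ into *blocks*. Each near edge is its own block. A far shell $j$ is cut by a grid of squares of side $2^{j/8}$. For a far edge $e$, let $O_e$ be the box of faces within distance $R^2$ of $e$. Call $e$ *kept* if every edge of $O_e$ lies in the block of $e$.

Shell $j$ has $O(R^22^{2j-j/8})$ edges that are not kept. By (8) and Lemma D.1(d), their contribution to $\sum\phi_e\zeta_e^{i(e)}$ has standard deviation $O(R2^{-j/16})$. These bounds sum to at most $e^{-cm}$ over the far shells.

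For a near block $B=\{e\}$, put $\Phi_B=\phi_eA_e$. For a far block, put
$$\Phi_B=\sum_{e\in B\text{ kept}}\phi_e\bar\zeta_e,\qquad\bar\zeta_e=\zeta_e^{i(e)}-\mathbb E\zeta_e^{i(e)}.$$
Each $\Phi_B$ depends only on angles in $B$. Write $\psi_B$ for the factor of $\Psi_0$ on $B$. By (9), (10) and the last estimate, $U\Psi_0$ is within $e^{-cm}$ of $\bigotimes_B\omega(\Phi_B)\psi_B$, up to a constant phase. For far blocks,
$$\|\Phi_B\|_\infty\le CR2^{-3j/4}\le2^{-2j/3},\qquad\mathbb E\Phi_B^2\le\frac4m\sum_{e\in B}\phi_e^2.\tag{11}$$

Replace each near factor by $u_{\phi_e}$ from Lemma C.2. The squared errors sum to at most $C\rho_0^6e^{-cm}$, which is exponentially small by the choice of $c_1$.

Replace each far factor by the normalization of $(1+2\pi i\Phi_B)\psi_B$. Its squared error is $O(2^{-8j/3})$, and shell $j$ has $O(4^j)$ blocks. These errors also sum to at most $e^{-cm}$.

Let $Q=\bigotimes Q_B$ be the spectrum of the resulting product. By (F1), (F2) and Lemma C.1,
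$$d_{\rm TV}\Big(\operatorname{Law}_Q(\xi,\operatorname{div}X),\ \operatorname{Law}_P(\xi,\operatorname{div}X+v)\Big)\le e^{-cm}.\tag{12}$$

### E.3 The Law on a Far Block

Call a configuration *admissible* if it has positive $P$-probability, that is, if $|X_e|\le\xi_em/2$ on every edge. Every admissible value of one edge has probability at least $e^{-m}$. For a kept edge $e$, let $N_e$ be the set of edges within distance $R$ of it. It has $O(R^2)$ elements.

The vector $\bar\zeta_e\psi_B$ factors into a vector on $N_e$, of norm at most $2R$, and the unchanged vectors $\psi$ on the other edges. This has two consequences.

First, on admissible configurations,
$$Q_B=\frac{|1+w|^2}{1+4\pi^2\mathbb E\Phi_B^2}\,P,\qquad w=\frac{2\pi i\,\widehat{\Phi_B\psi_B}}{\sqrt P}.$$
The factorization and Parseval give
$$|w|\le CRe^{CmR^2}\sum_{e\in B}|\phi_e|\le2^{-2j/3},\qquad\mathbb E_P|w|^2\le4\pi^2\mathbb E\Phi_B^2.\tag{13}$$

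Second, consider an inadmissible configuration and fix one of its inadmissible edges. The coefficient of $\psi_B$ there is zero. The coefficient of $\bar\zeta_e\psi_B$ is zero unless $N_e$ contains the fixed edge, so only $O(R^2)$ terms contribute. By Cauchy–Schwarz, the inadmissible part of $Q_B$ can be written as a sum of nonnegative measures
$$\sum_{e\in B\text{ kept}}\nu_e,\qquad\nu_e\le CR^4\phi_e^2\,Q^{(e)}.\tag{14}$$
Here $Q^{(e)}$ is the product of some probability law on $N_e$ with $P$ on $B\setminus N_e$. The total mass in (14) is at most $4\pi^2\mathbb E\Phi_B^2$.

When sampling from $Q_B$, we attach the *label* $e$ to an outcome drawn from $\nu_e$. Labeled outcomes cannot be discarded, since our bound on their total mass grows with $\log L$.

### E.4 Local Repair

For an outcome with label $e$, try to make the block admissible by changing $X$ on the edges of $O_e$, while preserving $\xi$ and $\operatorname{div}X$. If this is possible, do so by a fixed rule that reads only those edges. Otherwise declare failure.

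**Claim.** *Under $Q$, the probability that any block fails is at most $e^{-cm}$.*

*Proof.* By (12), except with probability $e^{-cm}$, there is an $X^*$ on $\mathcal E$, admissible for $\xi$, with $\operatorname{div}X=\operatorname{div}X^*+v$. Assume this, and consider a block with label $e$. In that block, $X$ is admissible outside $N_e$.

The box $O_e$ contains neither $a$ nor $a'$. So $X^*-X=d^*\eta$ on its interior edges, for some integer function $\eta$ on its faces. Let $O'$ be the box of faces within $R+2$ of $e$. Between consecutive faces of the outer ring of $O'$, both $X$ and $X^*$ are admissible, so $\eta$ changes by at most $m$. After adding an integer constant, we have $|\eta|\le H$ on this ring, for a fixed integer $H=O(mR)$. In particular $H\le R^2/8$.

Call an edge *slack* if its flag is $1$ and its value satisfies $|X|<m/2$. For $p\in O_e$, let $t(p)$ be the least number of slack edges crossed by a dual path in $O_e$ from $O'$ to $p$. Put $h(p)=\max(0,H-t(p))$.

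Suppose first that $h=0$ on the outer ring of $O_e$. Define
$$\tilde\eta=\begin{cases}\eta&\text{on }O',\\ \operatorname{median}(-h,\eta,h)&\text{on }O_e\setminus O',\\0&\text{elsewhere.}\end{cases}$$
The first two formulas agree on the outer ring of $O'$. The flow $X+d^*\tilde\eta$ has the same divergence as $X$, and we check that it is admissible on the block.

On edges between two faces of $O'$, which include all of $N_e$, it equals $X^*$. Across any other interior edge of $O_e$, write $\Delta$ for the difference of a face function. The median is monotone and commutes with adding a constant. Therefore $\Delta\tilde\eta$ lies between the smallest and largest of $\Delta\eta$, $\Delta h$ and $-\Delta h$.

Each of these three is an admissible increment of $X$. The first gives $X^*$. The other two vanish on non-slack edges and have absolute value at most $1$ on slack edges. Admissible increments form an integer interval, so $\Delta\tilde\eta$ is admissible too. The repair therefore succeeds.

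Suppose instead that $h$ is nonzero somewhere on the outer ring of $O_e$. Then a self-avoiding dual path leaves $O'$, stays outside it for $\lfloor R^2/2\rfloor$ steps, and crosses fewer than $H$ slack edges. At least half of its edges are non-slack. Under $Q^{(e)}$, they are independently non-slack with probability at most $q=e^{-m}+2^{1-m}$. Such a path exists with probability at most
$$CR\,(8\sqrt q)^{\lfloor R^2/2\rfloor}\le e^{-R^2}.$$
By (8) and (14), the sum over all labels is at most $\sum_{j\ge\rho_0^6}Cj^{2/3}e^{-j^{1/3}}\le e^{-cm}$. ∎

### E.5 Completing the Proof

For a far block, let $Z_BP$ be the law after repair, restricted to success. Thus $\mathbb E_PZ_B\le1$.

The repair reads and changes only the $O(R^4)$ edges of $O_e$. Under $Q^{(e)}$, the other edges have law $P$ and are independent of these. So the successful image of $Q^{(e)}$ is at most $e^{CmR^4}P$. By (14), all repaired outcomes together have density at most
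$$CR^4e^{CmR^4}\sum_{e\in B}\phi_e^2\le2^{-j},$$
since $mR^4=mj^{2/3}$ is much smaller than $j$. Their total mass is at most $4\pi^2\mathbb E\Phi_B^2$. Combining this with (11) and (13) gives
$$|Z_B-1|\le C2^{-2j/3}\le\frac1m,\qquad\mathbb E_P(Z_B-1)^2\le\frac Cm\sum_{e\in B}\phi_e^2.$$
By (4) and $\mathbb E_PZ_B\le1$, for $0<\lambda\le m$ we have
$$\mathbb E_PZ_B^{1+\lambda}\le\exp\Big(\frac{C\lambda(1+\lambda)}m\sum_{e\in B}\phi_e^2\Big).$$
Lemma C.2(b) gives the same bound for near blocks, with $Z_B=Z_{\phi_e}$.

Put $Z=\prod_BZ_B$. Independence and (8) yield
$$\mathbb E_PZ^{1+\lambda}\le e^{C\lambda(1+\lambda)\alpha},\qquad\alpha=\log(2+L)/m.$$
Repair preserves $(\xi,\operatorname{div}X)$. Hence (12) and the Claim give
$$P[(\xi,\operatorname{div}X+v)\in\mathcal A]\le\mathbb E_P\big[Z\,\mathbf 1\{(\xi,\operatorname{div}X)\in\mathcal A\}\big]+e^{-cm}.$$
Apply Lemma C.3 with $\delta/2$. This proves (7) for $\delta\ge2e^{-cm}$, and decreasing $c$ completes the proof. ∎
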